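# THE MINIMAX EXPONENT IN PROBABILITY FOR BOOTSTRAPPING PARTIAL SUMS OF WEAKLY DEPENDENT NON-STATIONARY TIME SERIES

Claude

*Autonomous unpublished manuscript*

We observe a time series of fixed dimension that is the sum of an unknown Hölder-$\alpha$ trend and a non-stationary causal noise. The noise has $p>2$ moments, non-degenerate block covariances, and functional dependence tails $O(j^{-\chi})$ with $\chi>1/2-1/p$. We construct a Gaussian multiplier bootstrap whose path can be coupled with the partial sums of the noise, with probability tending to one, within distance $n^{\beta}(\log n)^7$, where
$$\beta=\max\Big\{\frac1p,\ \frac1{2+8\chi},\ \frac12-\frac{4\alpha\chi}{1+2\alpha+\chi}\Big\}.$$
The procedure uses $\alpha$ but neither $p$ nor $\chi$. If the constants defining the class are not too restrictive, no bootstrap attains a smaller exponent uniformly over it. The exponent $1/(2+8\chi)$ is strictly smaller than $1/(2+4\chi)$, which limits every coupling bound in mean. An application to confidence bands for a rough trend is given.

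**Key Words and Phrases:** Gaussian approximation, Multiplier bootstrap, Non-stationary multiple time series, Prokhorov distance, Minimax rate, Adaptive block length

## 1. Introduction.

Change-point statistics and simultaneous confidence bands are functionals of the partial sums $S_i=X_1+\dots+X_i$ of a noise process. A bootstrap that reproduces the whole path $(S_i)_{i\le n}$ calibrates all of them at once. This paper determines, up to logarithms, how accurately this can be done for a standard class of non-stationary processes.

For i.i.d. variables with $p>2$ moments, Komlós, Major and Tusnády (1975/76, [8]) obtained a Gaussian coupling with the optimal error $o(n^{1/p})$. Berkes, Liu and Wu (2014, [1]) extended it to scalar stationary causal processes. Karmakar and Wu (2020, [7]) treated non-stationary vectors whose dependence decays with exponent
$$\chi>\chi_0(p)=\frac{p^2-4+(p-2)\sqrt{p^2+20p+4}}{8p}.$$
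Ge and Liu (2026, [5]) gave an almost sure approximation for scalar non-stationary series. Li and Wu (2026, [10]) showed that the critical decay exponent for stationary vectors is $1/2-1/p$. In all these couplings the Gaussian process depends on the true law of the noise.

The known rates are slower when the covariance has to be estimated. Karmakar and Wu (2017, [6], Theorem 5.7) state the error $o_{P^*}((nm)^{1/4}(\log n)^{1/2})$ for a block multiplier bootstrap with lag window $m$, and argue that $n^{1/4}$ cannot be passed. Bonnerjee, Karmakar and Wu (2024, [2]) obtain $n^{1/4+\varepsilon}$ for scalar series. Mies and Steland (2023, [13]) allow a growing dimension, with a slower rate in $n$.

**1.1. *Results and an application.*** We work with the model
$$Y_i=\mu(i/n)+X_i,\qquad 1\le i\le n,\tag{1.1}$$
so the noise is not observed. The assumptions are those of the abstract, stated precisely in Section 2. The law of the noise need not vary smoothly in time. Put
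$$\beta=\max\Big\{\frac1p,\ \frac1{2+8\chi},\ \frac12-\frac{4\alpha\chi}{1+2\alpha+\chi}\Big\}.\tag{1.2}$$
Theorem 3.1 gives a data-driven bootstrap with error $o_{P^*}(n^\beta(\log n)^7)$, and Theorem 3.2 shows that each of the three terms is needed. For a Lipschitz trend, and within our range $\chi>1/2-1/p$, the Komlós–Major–Tusnády exponent $1/p$ is therefore attainable exactly when $\chi\ge(p-2)/8$. As an application we obtain valid bootstrap bands for a Hölder-$1/2$ trend with unknown covariance, when $p>4$ and $\chi>\max(2/7,1/2-1/p)$.

Here is the idea, informally. A relative error $\eta$ in the variance costs $\eta\sqrt n$ in any coupling measured in mean. On a segment of length $L$ it costs only $r=\eta\sqrt L$. We cancel the error of each segment by adding a small drift to the Gaussian path on the next one. This changes the law of that path by about $r\sqrt n/L$ in total variation. So $L$ need only exceed $n\eta^2$, and the error in probability is about $\eta^2\sqrt n$.

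The closest earlier ideas are in [10], for stationary processes with known covariance. There endpoint errors are moved into later Gaussian increments, a total variation correction improves the rate for linear processes, and lower bounds use sums over many disjoint increments. Lifshits and Setterqvist (2015, [11]) studied the energy needed to follow a Brownian path with an adapted drift. We also use the conditioning device of [1], differencing to remove the trend (see Chan (2022, [3])), and the selection principle of Lepski (1990, [9]). Hiding a change of variance in a random mean is an idea found in Wang, Brown, Cai and Levine (2008, [16]).

**1.2. *Organization of the article.*** Section 2 gives the assumptions. Section 3 describes the bootstrap and states the two main theorems. Section 4 contains the covariance results behind them, and Section 5 the application. The proofs are in Section 6.

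**1.3. *Notation.*** Throughout, $\ell=\log n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $\mathcal L_p$ norm, and $\|\cdot\|=\|\cdot\|_2$. For matrices, $\preceq$ is the semi-definite order, $\operatorname{sym}A=(A+A^\top)/2$, and $A_+$ is the positive part of a symmetric $A$. For $A=(A_f)$, the law of the partial sums of independent $N(0,A_f)$ vectors is $\mathcal N(A)$. A star on $P$ or on the law $\mathcal L$ means conditioning on the data. The positive constants $c,C$ depend only on $d$ and the constants in the assumptions, and $n$ is taken larger than such a constant.

## 2. Dependence assumptions and the coupling distance.

**2.1. *The class of models.*** We use the framework of Wu (2005, [17]). Let $\epsilon_i$, $i\in\mathbb Z$, be i.i.d., and let $X_i=H_i(\epsilon_i,\epsilon_{i-1},\dots)\in\mathbb R^d$, where $H_i$ may depend on $n$. Let $X_{i,(k)}$ be $X_i$ with $\epsilon_k$ replaced by an independent copy, and put
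$$\delta_{j,p}=\max_{1\le i\le n}\|X_i-X_{i,(i-j)}\|_p,\qquad \Theta_{j,p}=\sum_{k\ge j}\delta_{k,p}.$$
Fix $d$, $p>2$, $\chi>1/2-1/p$, $0<\alpha\le1$ and positive constants $C_0,\lambda,t_0$. The class $\mathcal P_n$ consists of the models (1.1) that satisfy the following.

(2.A) $X_i\in\mathcal L_p$, $EX_i=0$, and $\Theta_{j,p}\le C_0(1+j)^{-\chi}$ for all $j\ge0$.

(2.B) $\operatorname{Var}(S_t-S_s)\succeq\lambda(t-s)I_d$ whenever $0\le s<t\le n$ and $t-s\ge t_0$.

(2.C) $|\mu(x)-\mu(y)|\le C_0|x-y|^\alpha$ for $x,y\in[0,1]$.

Since $\chi_0(p)>(p-2)/4>1/2-1/p$, the conditions on the noise are weaker than those of [6].

**2.2. *Coupling in probability.*** For two laws $P,Q$ of paths and $r\ge0$, define
$$\pi_r(P,Q)=\min\big\{\Pr(\max_i|U_i-V_i|>r):\ U\sim P,\ V\sim Q\big\}.$$
By Strassen (1965, [15]), this equals $\sup_A\{P(A)-Q(A^r)\}$, where $A$ runs over closed sets and $A^r$ is the closed $r$-neighbourhood of $A$. Thus $\pi_0$ is the total variation distance. The function $\pi_r$ is measurable, jointly convex, and invariant under a common translation. Gluing couplings gives
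$$\pi_{r+s}(P,P'')\le\pi_r(P,P')+\pi_s(P',P'').\tag{2.1}$$

The only strong approximation we import is the following case of Zaitsev (2002, [18], Theorem 3). Section 3 of [18] shows that sums of bounded independent vectors satisfy its hypothesis.

**RESULT 2.1.** *Let $\zeta_1,\dots,\zeta_k$, $k\le n$, be independent vectors in $\mathbb R^d$. Suppose each is a sum of independent centered vectors of norm at most $\sqrt M$, and that $A_f=\operatorname{Var}\zeta_f$ satisfies $c_1MI_d\preceq A_f\preceq c_2MI_d$. Then their partial sums can be coupled with a path of law $\mathcal N(A)$ so that the maximal distance $R$ satisfies $E\exp(cR/\sqrt M)\le n^C$. In particular $P(R>C\sqrt M\ell)\le n^{-p}$. The constants depend only on $d,p,c_1,c_2$.*

## 3. A data-driven block multiplier procedure.

**3.1. *The algorithm.*** For an integer $m$, let $I_k=\{(k-1)m+1,\dots,km\}$ and $y_k=\sum_{i\in I_k}Y_i$, $1\le k\le k_n=\lfloor n/m\rfloor$. For a sequence $w$ of vectors and $3\le k\le k_n-2$, put
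$$\nabla_kw=w_k-w_{k+2},\qquad \nabla'_kw=w_k+2w_{k-1}-3w_{k-2},\qquad q_k(w)=\operatorname{sym}\{\nabla_kw\,(\nabla'_kw)^\top\}.$$
For other $k$ these are zero. We estimate $W(t)=\operatorname{Var}S_t$ by $\hat W(t)=\sum_{k\le t/m}q_k(y)$. For a multiple $M$ of $m$, the bootstrap path is
$$\hat G_i=\sum_{f\le i/M}(\Delta_f)_+^{1/2}Z_f,\qquad \Delta_f=\hat W(fM)-\hat W(fM-M),\tag{3.1}$$
where the $Z_f$ are i.i.d. $N(0,I_d)$ and independent of the data.

To choose $m$ and $M$, define for a matrix function $D$
$$\|D\|_{M,K}=\max\frac{|D(tM)-D(sM)|}{M\sqrt{t-s}},$$
the maximum being over integers $0\le s<t\le n/M$ with $t-s\le K$.

1. For each power of two $M\le n\ell^{-7}$, put $K_M=\lceil\ell^2\sqrt{n/M}\,\rceil$. Let $m_M$ be the largest power of two $m$ with $m\ell^4\le M$ and $m(m/n)^{2\alpha}\le2(K_M\ell^3)^{-1/2}$. Let $\mathcal M$ be the set of $M$ for which $m_M$ exists.
2. For $M\in\mathcal M$, let $\hat W_M$ be the estimate with $m=m_M$. Accept $M$ if its increments satisfy $0\preceq\Delta_f\preceq M\ell I_d$ for all $f\le n/M$, and
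$$\|\hat W_M-\hat W_{M'}\|_{M',K_{M'}}\le1\quad\text{for all }M'\in\mathcal M,\ M'\ge M.$$
3. Use (3.1) with the smallest accepted value $\hat M$ and $m=m_{\hat M}$. If none is accepted, put $\hat G=0$.

**3.2. *Accuracy and optimality.***

**THEOREM 3.1.** *Let $p>2$, $\chi>1/2-1/p$, $0<\alpha\le1$, and let $\beta$ be given by (1.2). With $r_n=Cn^\beta\ell^{13/2}$, the algorithm satisfies*
$$\sup_{\mathcal P_n}E\,\pi_{r_n}\big(\mathcal L(S),\mathcal L^*(\hat G)\big)\le C\ell^{-1/2}.$$
*In particular, given the data, $\hat G$ can be coupled with a path $S'$ of law $\mathcal L(S)$ so that*
$$\max_{i\le n}|\hat G_i-S'_i|=o_{P^*}\big(n^\beta(\log n)^7\big)\quad\text{in probability.}$$

In the next theorem a bootstrap is any measurable, possibly randomized, map $\hat P$ from the data to laws of paths. It need not be Gaussian, and it may use all the constants of the class.

**THEOREM 3.2.** *Let $p,\chi,\alpha$ be as above. Suppose $\lambda\le1$ and $C_0$ exceeds a constant depending on $d$ and $p$. If $r_n=o(n^\beta\ell^{-2})$, then*
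$$\liminf_{n\to\infty}\ \inf_{\hat P}\ \sup_{\mathcal P_n}E\,\pi_{r_n}\big(\mathcal L(S),\hat P\big)\ge\frac1{10}.$$
*If $\beta=\max\{1/p,1/(2+8\chi)\}$, this holds for every $r_n=o(n^\beta)$, even when it is known that $\mu=0$.*

**COMMENT 3.3.** The third term of (1.2) is at most the second when $\alpha\ge(1+\chi)/(8\chi)$. For $\alpha=1$ this covers $\chi\ge1/7$, while for $\chi\le1$ the third term is at most $1/2-\chi<1/p$. So for a Lipschitz trend, and in particular for observed noise, $\beta=\max\{1/p,1/(2+8\chi)\}$.

Under the conditions of [6] this gives $\beta=1/p$. By (2.1), our $\hat G$ is then within $n^{1/p}\ell^7$ of the Gaussian process $G^c$ of that paper. For $p>4$ this improves the exponent in its Theorem 5.7.

**COMMENT 3.4.** The rate is specific to coupling in probability, which is the mode used in [6] and suffices for calibrating tests and bands. For the class in Theorem 3.2, the worst-case value of $E\max_i|\hat G_i-S_i'|$ is at least $cn^{1/(2+4\chi)}$ for every bootstrap and every coupling. This is shown after the proof of that theorem. For example, with $p=10$, $\chi=1$ and $\alpha=1$, Theorem 3.1 has exponent $1/10$, whereas no bound in mean can have an exponent below $1/6$.

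**COMMENT 3.5.** The upper and lower bounds differ by a power of $\log n$. We do not treat $\chi\le1/2-1/p$, degenerate covariances, or adaptation to $\alpha$.

## 4. The covariance of the approximating process and its estimation.

In this section $m,M,K$ are deterministic positive integers. Put
$$b=\frac{\sqrt M}{\ell},\qquad \eta=(K\ell^3)^{-1/2},\qquad r=\sqrt M\ell^{3/2},\qquad \varepsilon=\frac{r\sqrt n}{KM}.$$
We assume (2.A)–(2.C) and, for a fixed constant $C_1$,
$$M/m\text{ is an even integer},\quad m\ell^4\le M,\quad KM\ell\le n\le b^p,\quad m^{-\chi}+m(m/n)^{2\alpha}\le C_1\eta.\tag{4.1}$$
Let $\Gamma_f=W(fM)-W(fM-M)$ for $1\le f\le F=\lfloor n/M\rfloor$.

**4.1. *The Gaussian process with the true covariance.*** The first statement shows that covariances only have to be matched on stretches of $K$ blocks.

**PROPOSITION 4.1.** *We have $\frac\lambda2MI_d\preceq\Gamma_f\preceq CMI_d$. Let $B_f\succeq0$ be deterministic, and put $B(tM)=\sum_{f\le t}B_f$. If $\|B-W\|_{M,K}\le2$, then $\pi_{Cr}(\mathcal N(B),\mathcal N(\Gamma))\le C\varepsilon$.*

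**THEOREM 4.2.** *Let $G_i=\sum_{f\le i/M}\Gamma_f^{1/2}Z_f$, $i\le n$. Then*
$$\pi_{Cr}\big(\mathcal L(S),\mathcal L(G)\big)\le C(\varepsilon+nb^{-p}).$$

**4.2. *Estimation in the presence of the trend.***

**PROPOSITION 4.3.** $P\big(\|\hat W-W\|_{M,K}>C\ell^{-1/2}\big)\le Cnb^{-p}$.

## 5. Application: Confidence bands for a rough trend.

Let $\varphi\ge0$ be a Lipschitz kernel supported in $[-1,1]$ with integral one. For a bandwidth $h=h_n\to0$, let $\mathcal T=\{i/n:i\le n\}\cap[h,1-h]$. Take weights $\varphi_i(t)$ proportional to $\varphi((i/n-t)/h)$ and summing to one, and put
$$\hat\mu(t)=\sum_i\varphi_i(t)Y_i,\qquad T(x)=\sqrt{nh}\,\max_{t\in\mathcal T}\Big|\sum_i\varphi_i(t)(x_i-x_{i-1})\Big|_\infty .$$
Here $x$ is a path with $x_0=0$. For $0<\tau<1$, let $\hat c$ be the conditional $(1-\tau)$-quantile of $T(\hat G)$.

**THEOREM 5.1.** *Under the conditions of Theorem 3.1, suppose that*
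$$h^\alpha\sqrt{nh\ell}+\frac{n^\beta\ell^7}{\sqrt{nh}}\to0.\tag{5.1}$$
*Then, uniformly over $\mathcal P_n$,*
$$P\Big(\sqrt{nh}\,\max_{t\in\mathcal T}|\hat\mu(t)-\mu(t)|_\infty\le\hat c\Big)\to1-\tau.$$

**COMMENT 5.2.** A bandwidth satisfying (5.1) exists when $\beta<\alpha/(1+2\alpha)$. For $\alpha=1/2$ this means $p>4$ and $\chi>2/7$, in addition to $\chi>1/2-1/p$. Comment 5.9 of [6] requires a known covariance in this case.

## 6. Proofs.

We split $\{1,\dots,F\}$ into consecutive *segments* $\mathcal S_1,\dots,\mathcal S_N$ of $K$ indices each. The last one may be shorter.

**6.1. *Two Gaussian lemmas.***

**LEMMA 6.1.** *Let $(\mathcal G_j)_{j\ge0}$ be a filtration, and let $U_f,V_f$ be $\mathcal G_j$-measurable for $f\in\mathcal S_j$. Suppose that, given $\mathcal G_{j-1}$, the $V_f$, $f\in\mathcal S_j$, are independent $N(0,A_f)$ with deterministic $A_f\succeq aI_d$, $a>0$. Put*
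$$R=\max_j\max_{t\in\mathcal S_j}\Big|\sum_{f\in\mathcal S_j,\,f\le t}(U_f-V_f)\Big|.$$
*Then the law $P_U$ of the partial sums of $(U_f)$ satisfies, for every $x>0$,*
$$\pi_{2x}(P_U,\mathcal N(A))\le P(R>x)+\frac{x}{2K}\sqrt{F/a}.$$

PROOF. Let $e_j=\sum_{f\in\mathcal S_j}(U_f-V_f)$, $e_0=0$, and $\bar e_j=e_j\mathbf 1\{|e_j|\le x\}$. Put $V_f'=V_f+\bar e_{j-1}/K$ for $f\in\mathcal S_j$. On $\{R\le x\}$, for $t\in\mathcal S_j$ there is $\theta\in[0,1]$ with
$$\sum_{f\le t}(U_f-V'_f)=(1-\theta)e_{j-1}+\sum_{f\in\mathcal S_j,\,f\le t}(U_f-V_f).$$
The right side has norm at most $2x$.

Given $\mathcal G_{j-1}$, the law of $(V'_f)_{f\in\mathcal S_j}$ is a shift of the law of $(V_f)_{f\in\mathcal S_j}$. Its Kullback–Leibler divergence from the latter is at most $x^2/(2aK)$, and is zero for $j=1$. By convexity the same bound holds given only the earlier $V'_f$. Since $N-1\le F/K$, the chain rule bounds the divergence of $\mathcal L(V')$ from $\mathcal L(V)$ by $Fx^2/(2aK^2)$. Pinsker's inequality and (2.1) finish the proof. □

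**LEMMA 6.2.** *Let $A_f\succeq c_1MI_d$ and $B_f\succeq0$ for $1\le f\le k$, where $k\le n$. Suppose that $|\sum_{f\in J}(B_f-A_f)|\le c_2M\sqrt{\#J}$ for every interval $J$. Then $\pi_{Cr}(\mathcal N(A),\mathcal N(B))\le n^{-p}$, where $C$ depends on $d,p,c_1,c_2$.*

PROOF. Append terms $A_f=B_f=c_1MI_d$ so that $k=2^g\le2n$. Let $\Sigma$ and $\Sigma'$ be the block diagonal matrices with blocks $A_f$ and $B_f$, and let $D=\Sigma'-\Sigma$. For $0\le j\le g$, let $\Pi_j$ be the orthogonal projection onto sequences that are constant on each of the $2^j$ dyadic intervals of generation $j$. Put $\Pi_{-1}=0$ and
$$\Phi=\frac12\sum_{j=0}^g(\Pi_j+\Pi_{j-1})D(\Pi_j-\Pi_{j-1}),\qquad \Lambda=\Phi^\top\Sigma^{-1}\Phi.$$
Telescoping gives $\Phi+\Phi^\top=D$.

If $V\sim N(0,\Sigma)$, then $V+\Phi^\top\Sigma^{-1}V$ has covariance $\Sigma'+\Lambda$. On an extended space it therefore equals $V'+V''$, with $V'\sim N(0,\Sigma')$ and $V''\sim N(0,\Lambda)$. Hence
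$$V'-V=\Phi^\top\Sigma^{-1}V-V''$$
is a difference of two vectors, each of law $N(0,\Lambda)$.

Let the sequence $u$ equal a fixed unit vector on $[1,t]$ and zero afterwards. Then $(\Pi_j-\Pi_{j-1})u$ vanishes outside at most two intervals of generation $j$. On each such interval $J$ it is a constant $v$ with $|v|\le1$, and
$$|\Pi_jD(v\mathbf 1_J)|=(\#J)^{-1/2}\Big|\sum_{f\in J}(B_f-A_f)v\Big|\le c_2M.$$
As $\Pi_j+\Pi_{j-1}=(I+\Pi_{j-1})\Pi_j$, we get $|\Phi u|\le2c_2(g+1)M$, and so $u^\top\Lambda u\le CM\ell^2$. The Gaussian tail bound, with a union over $t$ and the $d$ coordinates, gives the claim. □

**6.2. *Truncation and finite memory.*** Let $X_i^{(a)}=E(X_i\mid\epsilon_{i-a+1},\dots,\epsilon_i)$, with $X_i^{(0)}=0$ and $X_i^{(\infty)}=X_i$. The next lemma is of the type proved by Liu, Xiao and Wu (2013, [12]). We need its dependence on $a$.

**LEMMA 6.3.** *Fix an interval $I$ of times and signs $s_i=\pm1$. For $0\le a<a'\le\infty$, let $R(a,a')$ be the maximum of $|\sum_{i\in I'}s_i(X_i^{(a')}-X_i^{(a)})|$ over subintervals $I'$ of $I$. Then, for $x>0$,*
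$$\|R(a,a')\|_p\le C\sqrt{\#I}\,(1+a)^{-\chi},\tag{6.1}$$
$$P(R(a,\infty)>x)\le C\,\#I\,x^{-p}+C\exp\{-cx^2(1+a)^{2\chi}/\#I\}.\tag{6.2}$$

PROOF. For fixed $k$, the variables $s_i(X_i^{(k+1)}-X_i^{(k)})$ are martingale differences in reversed time, with $\mathcal L_p$ norm at most $\delta_{k,p}$. The inequalities of Burkholder and Doob, summed over $k\ge a$, give (6.1).

For independent centered real $\zeta_k$, the Fuk–Nagaev inequality ([14], Corollary 1.8) and Etemadi's maximal inequality give
$$P\Big(\max_t\Big|\sum_{k\le t}\zeta_k\Big|>x\Big)\le Cx^{-p}\sum_kE|\zeta_k|^p+C\exp\Big(-cx^2\Big/\sum_kE\zeta_k^2\Big).$$
Let $\gamma=(\chi-1/2+1/p)/2\in(0,\chi)$, $a_j=2^j(1+a)-1$ and $x_j=(1-2^{-\gamma})2^{-j\gamma}x$.

To bound $R(a_j,a_{j+1})$, cut $I$ into pieces of length $a_{j+1}$, the last possibly shorter. The sums over odd pieces are independent, and so are those over even pieces. By (6.1), the maxima $R_k$ within the pieces satisfy
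$$\sum_kER_k^p\le C\,\#I\,(1+a_j)^{-2p\gamma},\qquad \sum_kER_k^2\le C\,\#I\,(1+a_j)^{-2\chi}.$$
Apply the Fuk–Nagaev bound to each coordinate of the complete pieces, and Markov's inequality to the $R_k$. This yields
$$P(R(a_j,a_{j+1})>x_j)\le C\,\#I\,2^{-jp\gamma}x^{-p}+C\exp\{-c\,4^{j(\chi-\gamma)}x^2(1+a)^{2\chi}/\#I\}.$$
Summing over $j\ge0$ proves (6.2) when $x^2(1+a)^{2\chi}\ge\#I$. Otherwise (6.2) is trivial. □

From now until the proof of Theorem 3.1, assume (4.1). It implies $\eta\to0$ and $m\to\infty$. Put
$$L=KM,\qquad \rho=b\sqrt\ell=\sqrt{M/\ell},\qquad\text{so that}\quad \eta\sqrt L=\rho/\ell.$$
Let $\omega_k=(\epsilon_i)_{i\in I_k}$, $x_k=\sum_{i\in I_k}X_i$ and $\tilde x_k=\sum_{i\in I_k}X_i^{(m)}$. Define
$$\xi_k=\tilde x_k\mathbf 1\{|\tilde x_k|\le b\}-E\big(\tilde x_k\mathbf 1\{|\tilde x_k|\le b\}\big),\qquad z_k=x_k-\xi_k.$$
Then $\xi_k$ is a centered function of $(\omega_{k-1},\omega_k)$, with $|\xi_k|\le2b$ and $\|\xi_k\|\le C\sqrt m$. For an interval $J\subset\{1,\dots,k_n\}$, write $n_J=m\,\#J$ and $\xi_J=\sum_{k\in J}\xi_k$, and likewise for other sequences.

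**LEMMA 6.4.**

*(i) $\|z_J\|\le C\eta\sqrt{n_J}$ for every interval $J$.*

*(ii) With probability at least $1-Cnb^{-p}$, we have $|z_J|^2+\sum_{k\in J}|z_k|^2\le C\rho^2$ for all intervals with $n_J\le2L$.*

*(iii) If $J=(s,t]$ and $M\le n_J\le L$, then $W(tm)-W(sm)$ is within $C\rho\sqrt{n_J}$ of both $\operatorname{Var}x_J$ and $\operatorname{Var}\xi_J$.*

*(iv) Let $Q_k$ be scalar or $d\times d$ functions of $\omega_{k-3},\dots,\omega_{k+2}$, with $|Q_k|\le Cb^2$ and $E|Q_k|\le Cm$. With probability at least $1-n^{-p}$, we have $|Q_J-EQ_J|\le C\rho\sqrt{n_J}$ for all intervals with $n_J\ge M$.*

PROOF. By (6.2) with $a=0$ and $a=m$, $P(|\tilde x_k|>x)\le Cmx^{-p}+Ce^{-cx^2/m}$. Since $b^2\ge m\ell^2$, integration and (4.1) give
$$P(|\tilde x_k|>b)\le Cmb^{-p},\qquad E|\tilde x_k|^2\mathbf 1\{|\tilde x_k|>b\}\le Cmb^{2-p}\le\frac{Cmb^2}n\le Cm\eta^2.\tag{6.3}$$
The variables $\tilde x_k-\xi_k$ are centered and 1-dependent. So (i) follows from (6.3) and (6.1).

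For (ii), by (6.3) no truncation occurs outside an event of probability $Cnb^{-p}$. In that case $z_k=x_k-\tilde x_k+c_k$, with constants satisfying $|c_k|\le Cmb/n$ and hence $\sum_k|c_k|\le Cb$.

Cover the indices by at most $2n/L$ windows of $L/m$ indices each. In one window, for any fixed signs, (6.2) shows that all interval sums of $s_k(x_k-\tilde x_k)$ have norm at most $\rho$, except with probability
$$CL\rho^{-p}+Ce^{-c\ell^2}\le CLb^{-p}.$$
For independent random signs and fixed vectors $v_k$, the Paley–Zygmund inequality gives $|\sum s_kv_k|^2\ge\frac14\sum|v_k|^2$ with probability at least $3/16$. Averaging over the signs, we conclude that $\sum_k|x_k-\tilde x_k|^2\le4\rho^2$ in the window, except with probability $CLb^{-p}$. An interval with $n_J\le2L$ meets at most three windows, and (ii) follows.

For (iii), orthogonality of martingale projections gives $|EX_iX_{i+u}^\top|\le\sum_{k\ge0}\delta_{k,p}\delta_{k+u,p}$. Hence
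$$|W(tm)-W(sm)-\operatorname{Var}x_J|\le2\Theta_{0,p}\sum_{u=1}^{n_J}\Theta_{u,p}\le C(m+\eta n_J).$$
By (i), $|\operatorname{Var}x_J-\operatorname{Var}\xi_J|\le C\eta n_J$. Finally $m+\eta n_J\le2\rho\sqrt{n_J}$ in the stated range.

For (iv), split the indices into six residue classes, within which the $Q_k$ are independent. We have $\sum_{k\in J}E|Q_k|^2\le Cb^2n_J$. Bernstein's inequality, with a union over entries and intervals, gives the bound $C(b\sqrt{n_J\ell}+b^2\ell)\le C\rho\sqrt{n_J}$. □

**6.3. *The upper bound.***

PROOF of Proposition 4.1. Take $n_J=M$ in Lemma 6.4(iii). It gives $|\Gamma_f-\operatorname{Var}(S_{fM}-S_{fM-M})|\le CM\ell^{-1/2}$. The bounds on $\Gamma_f$ follow from (2.B) and (6.1).

Apply Lemma 6.2 on each segment, and take the resulting couplings independent. Then $R\le Cr$ in Lemma 6.1, except with probability $n^{1-p}\le\varepsilon$. That lemma, with $a=\lambda M/2$ and $F\le n/M$, gives the claim. □

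PROOF of Theorem 4.2. *Step 1: a decomposition on one segment.* The times in a segment correspond to indices $k_0<k\le k_1$, with $k_0,k_1$ even. Put $w_k=\xi_k$ for $k_0+2\le k\le k_1$, and $w_{k_0+1}=w_{k_1+1}=0$. These variables depend only on the innovations of the segment. Let $\mathcal O$ be generated by the $\omega_k$ of the segment with $k$ odd, and put $\bar w_k=E(w_k\mid\mathcal O)$. Define
$$u_k=\begin{cases}\bar w_k+\bar w_{k+1},&k\text{ odd},\\ (w_k-\bar w_k)+(w_{k+1}-\bar w_{k+1}),&k\text{ even}.\end{cases}$$
For odd $k$, $u_k$ is a centered function of $\omega_k$. Given $\mathcal O$, the $u_k$ with $k$ even are independent and centered. So all the $u_k$ are uncorrelated, and $|u_k|\le8b\le\sqrt M$.

Let $J$ be an interval made of whole $M$-blocks of the segment. Then $u_J-\xi_J$ consists of at most three boundary terms, and
$$|u_J-\xi_J|\le Cb,\qquad \|u_J-\xi_J\|\le C\sqrt m.\tag{6.4}$$

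*Step 2: non-degeneracy.* Let $m'=\lfloor\sqrt m\rfloor$, and let $x'_k$ be the sum of $X_i^{(m')}$ over $I_k$ with its first $m'$ times removed. This is a centered function of $\omega_k$. By (6.1) and Lemma 6.4(i), both $\|x_k-x_k'\|$ and $\|\xi_k-x_k'\|$ are $o(\sqrt m)$, uniformly in $k$.

In the definition of $u_k$, replace $(w_k,w_{k+1})$ by $(x_k',x_{k+1}')$, or by $(x'_k,0)$ if $k=k_1$. For either parity the result is $x_k'$. Hence $\|u_k-x_k\|=o(\sqrt m)$ for $k>k_0+1$, and (2.B) gives $\operatorname{Var}u_k\succeq\frac\lambda2mI_d$ for these $k$.

Let $A_f^o$ and $A_f^e$ be the sums of $\operatorname{Var}u_k$ over the odd and the even $k$ in the $f$th $M$-block. Both lie between $cMI_d$ and $CMI_d$.

*Step 3: the coupling on one segment.* Let $B_f$ be the sum of $\operatorname{Var}(u_k\mid\mathcal O)$ over the even $k$ in the $f$th $M$-block. Each term is a function of $\omega_{k-1}$ and $\omega_{k+1}$, so Lemma 6.4(iv) applies. On an $\mathcal O$-measurable event of probability at least $1-n^{-p}$,
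$$\Big|\sum_{s<f\le t}(B_f-A_f^e)\Big|\le CM\sqrt{(t-s)/\ell}$$
throughout the segment. On this event $cMI_d\preceq B_f\preceq CMI_d$.

We now change the law of the path of $M$-block sums of $(u_k)$ in three stages. Each stage costs at most $Cn^{-p}$ in $\pi_{Cr}$.

- Given $\mathcal O$, Result 2.1 and Lemma 6.2 replace the even part by a path of law $\mathcal N(A^e)$. This law does not depend on $\mathcal O$. By convexity and translation invariance of $\pi$, the whole path is replaced by the odd part plus an independent $\mathcal N(A^e)$ path.
- Result 2.1 replaces the odd part by $\mathcal N(A^o)$. We arrive at $\mathcal N(A^o+A^e)$.
- The sum of $A_f^o+A_f^e$ over the blocks forming $J$ is $\operatorname{Var}u_J$. By (6.4) and Lemma 6.4(iii), it is within $C\rho\sqrt{n_J}$ of the corresponding sum of the $\Gamma_f$. Lemma 6.2 replaces $\mathcal N(A^o+A^e)$ by $\mathcal N(\Gamma)$.

By (2.1), the segment therefore has a coupling with independent $V_f\sim N(0,\Gamma_f)$ whose error is at most $Cr$, except with probability $Cn^{-p}$. Realize these $V_f$ as functions of the innovations of the segment and of an independent uniform variable. Use a new uniform variable for each segment.

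*Step 4: joining the segments.* Let $\mathcal G_j$ be generated by all innovations up to the end of segment $j$ and the first $j$ uniform variables. By causality, $U_f=S_{fM}-S_{fM-M}$ is $\mathcal G_j$-measurable for $f\in\mathcal S_j$. The $V_f$ of that segment are independent of $\mathcal G_{j-1}$.

Write $x_J=u_J+(\xi_J-u_J)+z_J$. Step 3, (6.4) and Lemma 6.4(ii) give $P(R>Cr)\le Cnb^{-p}$. Lemma 6.1 now proves the assertion at the times $fM$.

Finally, apply (6.2) with $a=0$ and $x=r$ to each $M$-block and to the last incomplete block. All fluctuations of $S$ within these blocks are at most $r$, except with probability $Cnb^{-p}$. □

PROOF of Proposition 4.3. Let $J$ consist of between $1$ and $K$ consecutive $M$-blocks. Put $\nu_k=\sum_{i\in I_k}\mu(i/n)$ and $w=\xi+\nu$, so that $y=w+z$. The coefficients of $\nabla_k$ sum to zero, as do those of $\nabla_k'$. By (2.C) and (4.1),
$$|\nabla_k\nu|+|\nabla'_k\nu|\le Cm(m/n)^\alpha\le C\sqrt{m\eta}.$$
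Since $\xi$ is centered and 1-dependent, for $3\le k\le k_n-2$ we have
$$Eq_k(w)=\operatorname{sym}E\{\xi_k(\xi_k+2\xi_{k-1})^\top\}+q_k(\nu).$$
Summing over $J$ gives
$$\Big|\sum_{k\in J}Eq_k(w)-\operatorname{Var}\xi_J\Big|\le C(m+\eta n_J)\le C\rho\sqrt{n_J}.$$

Apply Lemma 6.4(iv) to $q_k(w)$ and to $|\nabla_kw|^2+|\nabla'_kw|^2$. Except with probability $2n^{-p}$, for all such $J$,
$$\Big|\sum_{k\in J}\{q_k(w)-Eq_k(w)\}\Big|\le C\rho\sqrt{n_J},\qquad \sum_{k\in J}\big(|\nabla_kw|^2+|\nabla_k'w|^2\big)\le Cn_J.$$
Use Lemma 6.4(ii) for $J$ enlarged by two indices on each side. The Cauchy–Schwarz inequality gives
$$\sum_{k\in J}|q_k(y)-q_k(w)|\le C(\rho\sqrt{n_J}+\rho^2)\le C\rho\sqrt{n_J}.$$
With Lemma 6.4(iii), the increment of $\hat W-W$ over $J$ is at most $C\rho\sqrt{n_J}$. For $n_J=(t-s)M$ this equals $CM\sqrt{(t-s)/\ell}$. □

PROOF of Theorem 3.1. Let
$$\kappa=\min\Big\{\frac1{1+4\chi},\ \frac{2\alpha}{1+2\alpha+\chi}\Big\}.$$
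Then $\beta=\max\{1/p,\,1/2-2\chi\kappa\}<1/2$, $\kappa\le2\beta$, and $n^\kappa(n^\kappa/n)^{2\alpha}\le n^{-\chi\kappa}$.

Let $M_*$ be the smallest power of two that is at least $n^{2\beta}\ell^{10}$. Consider a power of two $M$ with $M_*\le M\le n\ell^{-7}$. For $K=K_M$,
$$\eta^2\ge\frac{\sqrt{M/n}}{2\ell^5}\ge\frac12n^{\beta-1/2}\ge\frac12n^{-2\chi\kappa}.$$
So the number $n^\kappa$ satisfies both inequalities in the first step of the algorithm. It follows that $M\in\mathcal M$, $m_M\ge n^\kappa/2$ and $m_M^{-\chi}\le2^{\chi+1}\eta$. Also $K_MM\ell\le2\ell^3\sqrt{nM}\le n$ and $b^p\ge n\ell^{4p}$. Thus $(m_M,M,K_M)$ satisfies (4.1).

Abbreviate $\|\cdot\|_{M,K_M}$ to $\|\cdot\|_M$. The bounds of Proposition 4.3 decrease geometrically over these $M$. Hence, with probability at least $1-C\ell^{-4p}$,
$$\|\hat W_M-W\|_M\le C\ell^{-1/2}\qquad\text{for all }M\in\mathcal M,\ M\ge M_*.\tag{6.5}$$

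Next, $\|D\|_{M'}\le\|D\|_M$ whenever $M\le M'$. Indeed, since $K_{M'}\le K_M$, a stretch of $u\le K_{M'}$ blocks of length $M'$ can be cut into at most $M'/M$ stretches of at most $K_M$ blocks of length $M$. By Cauchy–Schwarz, the increment of $D$ over it is at most
$$\|D\|_M\,M\sqrt{(M'/M)(uM'/M)}=\|D\|_M\,M'\sqrt u.$$

On the event (6.5), this monotonicity and the bounds on $\Gamma_f$ show that $M_*$ is accepted. Therefore $\hat M\le M_*$, and
$$\|\hat W_{\hat M}-W\|_{M_*}\le1+C\ell^{-1/2}\le2.$$
The matrices $\Delta_f$ at level $\hat M$ are positive semi-definite. So, given the data, $\hat G$ sampled at the multiples of $M_*$ has independent Gaussian increments and cumulative covariance $\hat W_{\hat M}$. Proposition 4.1 applies to it with $M=M_*$.

The increment of $\hat G$ from $\lfloor i/M_*\rfloor M_*$ to $i$ has covariance at most $M_*\ell I_d$. All these increments are at most $C\sqrt{M_*}\,\ell$ with conditional probability at least $1-1/n$.

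At level $M_*$ we have $r\le\sqrt2\,n^\beta\ell^{13/2}$ and $\varepsilon\le\ell^{-1/2}$. Let $G$ be the process of Theorem 4.2 at this level. We have shown that on (6.5)
$$\pi_{Cr}(\mathcal L^*(\hat G),\mathcal L(G))\le C\ell^{-1/2},\quad\text{and Theorem 4.2 gives}\quad\pi_{Cr}(\mathcal L(S),\mathcal L(G))\le C\ell^{-1/2}.\tag{6.6}$$
Now apply (2.1). The last assertion follows from Markov's inequality. □

**6.4. *The lower bound.***

PROOF of Theorem 3.2. Fix a bootstrap $\hat P$, and let $\mathcal R_n$ be its worst-case risk. We specify only the first coordinate. The others are independent standard Gaussian white noises without trend. Every noise below has covariance matrix at least the identity, so (2.B) holds.

*A Gaussian family.* Let $v_i=\sqrt{2/m}\,\sin(\pi i/m)$, $1\le i\le m$. Then $|v|=1$, and $\sigma_m=(\sum_iv_i)^2/m\in[1/2,1]$ for large $m$. Fix $0<\theta\le m^{-\chi}$. Take the noise independent across the blocks $I_k$. On each block its law is either $N(0,I)$ (*plain*) or $N(0,I+\theta vv^\top)$ (*perturbed*). Any remaining times are plain.

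The lower triangular Cholesky factor of $I+\theta vv^\top$ has diagonal entries $(1+\theta_jv_j^2)^{1/2}$. Its entries below the diagonal are $\theta_jv_iv_j(1+\theta_jv_j^2)^{-1/2}$, where $\theta_1=\theta$ and $\theta_{j+1}=\theta_j/(1+\theta_jv_j^2)$. This gives a causal representation with $\delta_{0,p}\le C$, $\delta_{j,p}\le C\theta/m$ for $1\le j<m$, and $\delta_{j,p}=0$ for $j\ge m$. Here $C$ depends only on $d$ and $p$, so (2.A) holds.

*Separation.* Let $P,Q$ be the laws of $S$ for two members of the family. Suppose there are $N'$ disjoint time intervals of length $L$, made of whole blocks, each entirely plain under one law and entirely perturbed under the other. We claim that
$$\pi_{\theta\sqrt L/32}(P,Q)\ge1-\frac{C}{N'\theta^2}.\tag{6.7}$$
The increments $\zeta_j$ over these intervals are independent normal variables, of variance $L$ or $L(1+\theta\sigma_m)$. Consider $\sum_j\pm|\zeta_j|/\sqrt L$, with a plus sign where $P$ is perturbed. Its means under $P$ and $Q$ differ by at least $N'\theta/8$, and both variances are at most $2N'$. Its values on two paths at distance at most $\theta\sqrt L/32$ differ by at most $N'\theta/16$. Chebyshev's inequality gives (6.7).

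*Case 1: $\beta=1/(2+8\chi)$ and $r_n=o(n^\beta)$.* For a large constant $A$, let
$$m=\lfloor(n/A)^{1/(1+4\chi)}\rfloor,\qquad\theta=m^{-\chi},\qquad L=m\lceil\theta^{-2}\rceil,\qquad N=\lfloor n/L\rfloor.$$
Then $N\theta^2\ge A/4$ and $\theta\sqrt L\ge\sqrt m$. Take $\mu=0$. Let independent fair bits $\vartheta_1,\dots,\vartheta_N$ decide which of $N$ consecutive intervals of length $L$ are perturbed, and call the resulting law $P_\vartheta$.

On one interval the two possible laws have divergence at most $\lceil\theta^{-2}\rceil\theta^2/4\le1/2$, and hence total variation distance at most $1/2$. Draw $\vartheta'$ from the posterior law, independently of $\vartheta$ given the data. The events $\{\vartheta_j\ne\vartheta_j'\}$ are independent. If $\psi_j$ is the posterior probability that $\vartheta_j=1$, then
$$P(\vartheta_j\ne\vartheta'_j)=2E\psi_j(1-\psi_j)\ge E\min(\psi_j,1-\psi_j)\ge1/4.$$
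So with probability tending to one the two vectors differ in at least $N/8$ places. For $A$ large, (6.7) then gives $\pi_{2r_n}(P_\vartheta,P_{\vartheta'})\ge1/2$. The pairs $(\vartheta,\hat P)$ and $(\vartheta',\hat P)$ have the same law. By (2.1), $2\mathcal R_n\ge1/2-o(1)$.

*Case 2: $\beta=1/p$ and $r_n=o(n^\beta)$.* Take $\mu=0$. Under $P$, let the noise be standard Gaussian white noise. Under $Q$, add independent jumps that equal $\pm n^{1/p}$ with probability $1/(2n)$ each and zero otherwise. Both models satisfy (2.A).

Comparing largest increments gives $\pi_{2r_n}(P,Q)\ge1-e^{-1}-o(1)$. The laws of the data satisfy $Q\ge(1-1/n)^nP\ge P/4$. Taking expectations under $P$ in (2.1), we get $5\mathcal R_n\ge1-e^{-1}-o(1)$.

*Case 3: the third term of (1.2) is strictly the largest.* Now $\kappa=2\alpha/(1+2\alpha+\chi)<1/(1+4\chi)$. Let $m=\lceil n^\kappa\rceil$ and $\theta=m^{-\chi}/\ell$. In the first model all blocks are perturbed and $\mu=0$. In the second all blocks are plain, and
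$$\mu(x)=\sqrt{2\theta/m}\;g_k\sin\{\pi(nx/m-k+1)\},\qquad (k-1)m\le nx\le km,\quad k\le k_n,$$
with $\mu=0$ elsewhere. When the $g_k$ are i.i.d. $N(0,1)$, the data have the same law in the two models.

The Hölder constant of $\mu$ is at most $\pi\sqrt{2\theta/m}\,(n/m)^\alpha\max_k|g_k|$. This is less than $9$ when $\max_k|g_k|\le2\sqrt\ell$, an event of probability at least $1-2/n$. So the second model belongs to $\mathcal P_n$ with probability tending to one.

Since $n\theta^2/m\to\infty$, we may use (6.7) with $L=m\lfloor n\theta^2/(Am)\rfloor$ and $N'=\lfloor n/L\rfloor$. Then $N'\theta^2\ge A/2$, and $\theta\sqrt L$ is of order $\sqrt n\,\theta^2$, that is, of order $n^\beta\ell^{-2}$. For $A$ large, the two laws of $S$ thus satisfy $\pi_{2r_n}\ge1/2$. By (2.1), $2\mathcal R_n\ge1/2-o(1)$. □

To verify Comment 3.4, take $\mu=0$, $m=\lceil n^{1/(1+2\chi)}\rceil$ and $\theta=m^{-\chi}$. Compare the model with all blocks plain to the model with all blocks perturbed. Their divergence is at most $k_n\theta^2/4\le1/4$, so their total variation distance is at most $1/2$. The mean absolute values of the first coordinate of $S_n$ differ by at least $c\theta\sqrt n$. By the triangle inequality, the mean coupling error of any bootstrap is at least $cn^{1/(2+4\chi)}$ in one of the two models.

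**6.5. *The confidence band.***

PROOF of Theorem 5.1. Summation by parts gives $|T(x)-T(x')|\le C(nh)^{-1/2}\max_i|x_i-x_i'|$. By (2.C), the statistic $\sqrt{nh}\max_{t\in\mathcal T}|\hat\mu(t)-\mu(t)|_\infty$ is within $Ch^\alpha\sqrt{nh}$ of $T(S)$.

Let $G$ be as in (6.6). Then $T(G)$ is the maximum of at most $2nd$ centered jointly Gaussian variables. Their variances are bounded below, because $\Gamma_f\succeq\frac\lambda2M_*I_d$ and $M_*=o(nh)$. Nazarov's inequality [4] says that the maximum of $k$ centered jointly Gaussian variables, each of variance at least $\sigma^2$, falls in an interval of length $e$ with probability at most $e(\sqrt{2\log k}+2)/\sigma$. Hence the distribution function of $T(G)$ is Lipschitz with constant $C\sqrt\ell$.

By (6.6) and (5.1), the distribution function of the statistic is uniformly within $o(1)$ of that of $T(G)$. On the event (6.5), so is the conditional distribution function of $T(\hat G)$. On that event $\hat c$ lies between deterministic quantiles of $T(G)$ at levels $1-\tau\pm o(1)$, and the theorem follows. □

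## References.

[1] Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* **42** 794–817.

[2] Bonnerjee, S., Karmakar, S. and Wu, W. B. (2024). Gaussian approximation for non-stationary time series with optimal rate and explicit construction. *Ann. Statist.* **52**. arXiv:2408.02913.

[3] Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* **50**. arXiv:2112.15003.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[5] Ge, M. and Liu, Y. (2026). Time-uniform dependent central limit theory. arXiv:2610.29288.

[6] Karmakar, S. and Wu, W. B. (2017). Gaussian multiplier bootstrap for non-stationary time series. Preprint, University of Chicago.

[7] Karmakar, S. and Wu, W. B. (2020). Optimal Gaussian approximation for multiple time series. *Statist. Sinica* **30**. arXiv:2001.10164.

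[8] Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

[9] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[10] Li, X. and Wu, W. B. (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. arXiv:2612.25775.

[11] Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125**. arXiv:1405.1651.

[12] Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statist. Sinica* **23** 1257–1272.

[13] Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* **29**. arXiv:2203.03237.

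[14] Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

[15] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

[16] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

[17] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

[18] Zaitsev, A. Yu. (2002). Estimates for the strong approximation in multidimensional central limit theorem. In *Proceedings of the International Congress of Mathematicians, Beijing*, Vol. III. arXiv:math/0304373.
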